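# Counting Prescriptions: A Short Regret Proof for the Optimistic Whittle Index Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit (RMAB), a learner controls many Markov decision processes that share a budget. Wang, Xu, Taneja, and Tambe showed that their algorithm UCWhittle learns an ergodic RMAB with Lagrangian regret $O(H\sqrt{T\log T})$ over $T$ episodes, each with $H$ observed steps. We give a short proof of this theorem, both for a given penalty and for the unknown optimal penalty. The proof counts how often the learner's policies *prescribe* an action at a state. This count controls both the regret and the estimation error, so the regret sum telescopes. The resulting bound is also stronger: the factor $H$ becomes an additive term of order $\sqrt H$.

## 1 Introduction

Restless multi-armed bandits (Whittle 1988) model the allocation of $K$ interventions among $N$ arms whose states keep changing. When the transitions are unknown, the learner has to estimate them while it acts. The UCWhittle algorithm of Wang et al. (2023) does so by planning in the most favorable model within a confidence region. Their main result (Theorems 6.5 and 6.6) bounds its regret, with probability $1-\delta$, by

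$$
O\Big(\tfrac1\varepsilon\, S A^{1/2} N H\sqrt{T\log T}\Big). \tag{1}
$$

Here each arm has $S$ states and $A$ actions, and $\varepsilon$ is an ergodicity constant. The notation hides the reward scale, the discount factor, and logarithms of $SAN/\delta$.

Their proof follows trajectories. It expands the regret into an infinite series of Bellman errors and cuts the series at step $H$. It then moves the unobserved tail back to step $H$ by a change of measure. Finally, it sums the confidence radii using an inductive lemma for visits that arrive in batches of up to $H$.

**Main contributions.** We prove (1) for the same algorithm, confidence regions, and assumptions, without any of those steps. For deterministic policies, the idea is as follows:

- The regret of an episode is at most a constant times the total estimation error of the state–action pairs that its policy prescribes.
- By ergodicity, a pair prescribed $k$ times has been observed at least about $\varepsilon k$ times.

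The $k$th prescription of a pair therefore costs about $\sqrt{S\log T/(\varepsilon k)}$, and it remains to sum over $k$. The only tail bounds we use are Markov's and Hoeffding's inequalities.

The argument replaces $H/\varepsilon$ in (1) by $\sqrt{S/\varepsilon}\le 1/\varepsilon$, at an additive cost of $O(N\sqrt H)$. It also covers two points that the original proof passes over: the sample sizes are random, and expected visits must be compared with realized visits.

## 2 Background

**Online learning for RMABs.** The closest work is Wang et al. (2023), which contains the only earlier proof of (1) that we know. We keep their use of optimism, including their saddle-point comparison for the unknown penalty. Shisher et al. (2025) extend UCWhittle to drifting transitions and reuse its trajectory expansion. Sood, Jain, and Gujar (2024) use its confidence regions to bound a fairness regret. The rates in these two papers rely on every state–action pair having a positive chance of being observed in every episode. A deterministic index policy lacks that property.

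**Optimism in reinforcement learning.** Standard analyses of optimistic algorithms add up confidence radii along the observed trajectory (Jaksch, Ortner, and Auer 2010; Neu and Pike-Burke 2020). Here regret continues to accrue after observation stops, which is why that route needs a separate argument for the tail. We use the sup-norm form of the simulation lemma (Kearns and Singh 2002), which treats all timesteps at once.

**Substitutes for visit counts.** Our comparison between observations and prescriptions uses the exponential-moment argument of Dann, Lattimore, and Brunskill (2017). Kaufmann et al. (2021) use such a comparison to rewrite confidence radii in terms of expected visits. Levy and Mansour (2023) count the past policies that choose an action at a state, in contextual MDPs with a minimum reachability assumption. Our telescoping inequality is familiar from adaptive online learning (Auer, Cesa-Bianchi, and Gentile 2002). These devices are known, and we prove the versions we need. Our contribution is to show that they replace the trajectory analysis of UCWhittle.

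## 3 Restless Bandits and Threshold Policies

Each arm $i\in[N]$ has a state space $\mathcal S$ of size $S$, actions $\{0,1\}$ (so $A=2$), transition probabilities $P_i(s,a,s')$, and an initial state $s_{1,i}$. The reward $R(s,a)$ is known and satisfies $|R|\le R_{\max}$. The discount factor is $\gamma\in(0,1)$.

A *policy* $\pi=(\pi_i)_{i\in[N]}$ consists of one stationary policy for each arm, deterministic or randomized. We call a triple $x=(i,s,a)$ a *row*, and write

$$
P(x)=P_i(s,a,\cdot),\qquad \pi(x)=\pi_i(a\mid s).
$$

There are $NSA$ rows.

### 3.1 Lagrangian Relaxation

The relaxation replaces the budget $K$ by a penalty $\lambda$ for each pull. The value of an arm and the Lagrangian are

$$
V^{P_i,\lambda}_{\pi_i}(s)=\mathbb E\Big[\sum_{h\ge1}\gamma^{h-1}\big(R(s_h,a_h)-\lambda a_h\big)\,\Big|\,s_1=s\Big],
\qquad
U^{P,\lambda}_\pi=\frac{\lambda K}{1-\gamma}+\sum_{i}V^{P_i,\lambda}_{\pi_i}(s_{1,i}).
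$$

We write $U^{P,\lambda}_\star=\max_\pi U^{P,\lambda}_\pi$.

### 3.2 Whittle Index Threshold Policy

The Whittle index of a state is the least penalty at which the two actions are equally good there. The threshold policy pulls each arm whose index is at least $\lambda$. For indexable arms, this policy is optimal from every state in the penalized problem. Wang et al. identify the threshold policy with this optimal policy throughout, and so do we. No other property of the index is needed.

## 4 Problem Statement: Lagrangian Regret

The true transitions $P^\star$ are unknown. In episode $t$, the learner chooses a policy $\pi^{(t)}$ and runs it from the initial states. It observes the transitions out of steps $1,\dots,H$, and it is evaluated on the infinite discounted horizon.

**Assumption 4.1 (Ergodicity).** There is an $\varepsilon>0$ such that, under $P^\star$ and any policy the learner may play, $\Pr(s_{H,i}=s)\ge\varepsilon$ for every arm $i$ and state $s$.

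Summing over $s$ gives $S\le1/\varepsilon$.

**Definition 4.2 (Regret).** The regret at penalty $\lambda$ is

$$
\mathrm{Reg}_\lambda(T)=\sum_{t=1}^T\Big(U^{P^\star,\lambda}_\star-U^{P^\star,\lambda}_{\pi^{(t)}}\Big).
$$

An *optimal penalty* $\lambda^\star$ is a minimizer of $\lambda\mapsto U^{P^\star,\lambda}_\star$.

## 5 UCWhittle: The Algorithm of Wang et al.

### 5.1 Confidence Regions

Let $n_t(x)\le H(t-1)$ be the number of transitions observed from row $x$ before episode $t$. Let $\hat P^{(t)}(x)$ be the empirical distribution of their next states. For $\delta\in(0,1)$, set

$$
L_t=\log\frac{2SANt^4}{\delta},\qquad
d_t(x)=\sqrt{\frac{2SL_t}{\max\{1,n_t(x)\}}}.
$$

The confidence region is

$$
B^{(t)}=\big\{P:\ \|P(x)-\hat P^{(t)}(x)\|_1\le d_t(x)\text{ for all }x\big\}.
$$

A row with no observations is unconstrained, since its radius exceeds the diameter of the simplex.

### 5.2 Optimistic Policy

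Given a penalty $\lambda^{(t)}$, UCWhittle chooses the transitions in $B^{(t)}$ that maximize each arm's optimal value, and plays their threshold policy. Thus

$$
(P^{(t)},\pi^{(t)})\in\operatorname*{arg\,max}_{P\in B^{(t)},\ \pi}\ U^{P,\lambda^{(t)}}_\pi. \tag{2}
$$

As in the original analysis, the theorems concern this threshold policy. The pseudocode and experiments of Wang et al. instead pull the $K$ arms of largest index, and (1) cannot hold in general for that variant. With $R\equiv0$ and a given $\lambda>0$, it loses $\lambda K/(1-\gamma)$ in every episode.

## 6 Regret Analysis

Section 6.1 treats a given penalty, and Section 6.2 treats the unknown optimal penalty. Both theorems are proved in full here. The supporting statements are proved in Appendix A.

### 6.1 Regret Bound with a Given Penalty

Define the *prescription count* of a row by

$$
m_t(x)=\sum_{\tau=1}^{t}\pi^{(\tau)}(x),\qquad m_0(x)=0.
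$$

For deterministic policies, this is the number of episodes up to and including $t$ whose policy assigns action $a$ to state $s$ of arm $i$. An episode counts whether or not that state is reached.

The following proposition is the only probabilistic step.

**Proposition 6.1 (Confidence and coverage).** *Let $t_0=\lceil\sqrt H\,\rceil$. Under Assumption 4.1, with probability at least $1-\delta$, for all $t>t_0$ and all rows $x$,*

$$
P^\star\in B^{(t)}\qquad\text{and}\qquad \varepsilon\, m_t(x)\le 2n_t(x)+2L_t .
$$

Next, the value of a policy is sensitive only to the rows that it prescribes.

**Lemma 6.2 (Simulation lemma).** *Let $C_\lambda=(R_{\max}+|\lambda|)/(1-\gamma)^2$. For all $P$, $P'$, and $\pi$,*

$$
U^{P,\lambda}_\pi-U^{P',\lambda}_\pi\le C_\lambda\sum_x\pi(x)\,\|P(x)-P'(x)\|_1 .
$$

When $\pi=\pi^{(t)}$, the weights in this sum are exactly the increments of $m_t$. This makes the regret telescope.

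**Theorem 6.3 (Given penalty).** *Suppose that Assumption 4.1 holds and $\lambda^{(t)}=\lambda$ for all $t$. With probability at least $1-\delta$, for every $T\ge1$,*

$$
\mathrm{Reg}_\lambda(T)\le C_\lambda N\left(2\lceil\sqrt H\,\rceil+10\,S\sqrt{\frac{SA\,T L_T}{\varepsilon}}\right). \tag{3}
$$

*Proof.* Each of the first $t_0$ episodes costs at most $2NC_\lambda$. Work on the event of Proposition 6.1, and let $t_0<t\le T$. Since $P^\star$ is feasible in (2),

$$
U^{P^\star,\lambda}_\star\le U^{P^{(t)},\lambda}_{\pi^{(t)}}. \tag{4}
$$

By Lemma 6.2, episode $t$ therefore costs at most $C_\lambda\sum_x\pi^{(t)}(x)\,e_t(x)$, where $e_t(x)=\|P^{(t)}(x)-P^\star(x)\|_1$.

Fix a row $x$ and omit it from the notation. We have $e_t\le2$, and also $e_t\le 2d_t$ because both models lie in $B^{(t)}$. Hence

$$
\varepsilon\, m_t e_t^2\le 2n_te_t^2+2L_te_t^2\le16SL_t+8L_t\le25SL_T .
$$

Since $\pi^{(t)}=m_t-m_{t-1}\le2\sqrt{m_t}\,\big(\sqrt{m_t}-\sqrt{m_{t-1}}\big)$, it follows that

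$$
\pi^{(t)}e_t\le10\sqrt{SL_T/\varepsilon}\;\big(\sqrt{m_t}-\sqrt{m_{t-1}}\big).
$$

Summing over $t$, row $x$ contributes at most $10\,C_\lambda\sqrt{SL_T\,m_T(x)/\varepsilon}$ to the regret. For each of the $NS$ pairs $(i,s)$ we have $\sum_a m_T(i,s,a)=T$, so $\sum_a\sqrt{m_T(i,s,a)}\le\sqrt{AT}$. Adding up the rows gives (3). ∎

Because $S\le1/\varepsilon$ and $\lceil\sqrt H\,\rceil\le H$, the right side of (3) is at most

$$
12\,C_\lambda\,\frac1\varepsilon\,SA^{1/2}NH\sqrt{TL_T},
$$

which is the bound (1).

### 6.2 Regret Bound with the Unknown Optimal Penalty

For the optimal penalty, Wang et al. assume that each episode uses a saddle point of $\min_\lambda\max_{P\in B^{(t)},\pi}U^{P,\lambda}_\pi$. This means that (2) holds and that $\lambda^{(t)}$ minimizes $\lambda\mapsto U^{P^{(t)},\lambda}_{\pi^{(t)}}$.

**Theorem 6.4 (Optimal penalty).** *Suppose that Assumption 4.1 holds and each $(\lambda^{(t)},P^{(t)},\pi^{(t)})$ is such a saddle point. With probability at least $1-\delta$, the bound (3), and hence (1), holds at $\lambda=\lambda^\star$ for every $T\ge1$.*

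*Proof.* The proof of Theorem 6.3 used the choice of penalty only to obtain (4). We recover (4) by the comparison of Wang et al. If $P^\star\in B^{(t)}$, then

$$
U^{P^\star,\lambda^\star}_\star
\le U^{P^\star,\lambda^{(t)}}_\star
\le U^{P^{(t)},\lambda^{(t)}}_{\pi^{(t)}}
\le U^{P^{(t)},\lambda^\star}_{\pi^{(t)}} .
$$

The three steps use the minimality of $\lambda^\star$, then (2), then the minimality of $\lambda^{(t)}$. ∎

The penalty hides no further dependence on the instance. Appendix A.3 shows that the constant in both theorems can be taken to depend only on $R_{\max}$ and $\gamma$.

## 7 Conclusion

In an ergodic arm, prescribing an action gives a fixed chance of observing it. Charging regret to prescriptions reduces the analysis of UCWhittle to a union bound, a Bellman contraction, and a telescoping sum. The horizon $H$ enters the estimates only through the union bound, so it drops out of the leading term.

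## A Full Proofs

### A.1 Confidence and Coverage

*Proof of Proposition 6.1.* Fix a row $x=(i,s,a)$ and an episode $t$. We exclude at most $Ht$ bad events, each of probability at most $2e^{-L_t}=\delta/(SANt^4)$.

**Confidence.** This is the standard argument of Weissman et al. (2003) and Jaksch, Ortner, and Auer (2010). We may draw the successive next states observed from $x$ in advance, as an i.i.d. sequence with law $p=P^\star(x)$. Let $\hat p_n$ be the empirical law of its first $n$ terms.

For each $E\subseteq\mathcal S$ and $u>0$, Hoeffding's inequality (Hoeffding 1963) gives $\Pr(\hat p_n(E)-p(E)>u)\le e^{-2nu^2}$. Since $\|\hat p_n-p\|_1=2\max_E\big(\hat p_n(E)-p(E)\big)$,

$$
\Pr\Big(\|\hat p_n-p\|_1>\sqrt{2SL_t/n}\Big)\le2^Se^{-SL_t}\le2e^{-L_t}.
$$

Exclude this event for each $n=1,\dots,H(t-1)$. Then $P^\star(x)$ satisfies its constraint in $B^{(t)}$, whatever the value of $n_t(x)$.

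**Coverage.** Let $\mathbb E_\tau$ denote expectation given the history at the start of episode $\tau$, including $\pi^{(\tau)}$. By Assumption 4.1, that episode observes row $x$ with conditional probability at least $\varepsilon\pi^{(\tau)}(x)$. Omitting $x$, we get

$$
\mathbb E_\tau\, e^{-(n_{\tau+1}-n_\tau)}\le1-(1-e^{-1})\,\varepsilon\pi^{(\tau)}\le e^{-\varepsilon\pi^{(\tau)}/2}.
$$

Iterating over $\tau<t$ gives $\mathbb E\,e^{\varepsilon m_{t-1}/2-n_t}\le1$. Since $m_t\le m_{t-1}+1$ and $e^{\varepsilon/2}\le2$, Markov's inequality yields

$$
\Pr\big(\varepsilon m_t/2-n_t>L_t\big)\le2e^{-L_t}.
$$

Exclude this event as well.

**Union bound.** Over all $NSA$ rows and all $t>t_0$, the excluded events have total probability at most

$$
\sum_{t>t_0}\frac{\delta H}{t^3}\le\frac{\delta H}{2t_0^2}\le\delta. \qquad ∎
$$

### A.2 Simulation Lemma

*Proof of Lemma 6.2.* Fix an arm $i$, and let $V$ and $V'$ be the value functions of $\pi_i$ under $P_i$ and $P_i'$. Subtracting their Bellman equations gives

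$$
V(s)-V'(s)=\gamma\sum_a\pi(x)\Big[\big(P(x)-P'(x)\big)\cdot V+P'(x)\cdot(V-V')\Big],\qquad x=(i,s,a).
$$

Take absolute values, maximize over $s$, and rearrange:

$$
(1-\gamma)\|V-V'\|_\infty\le\|V\|_\infty\sum_{s,a}\pi(x)\,\|P(x)-P'(x)\|_1 .
$$

Now use $\|V\|_\infty\le(R_{\max}+|\lambda|)/(1-\gamma)$ and sum over the arms. ∎

### A.3 Size of the Penalty

This section is not needed for (3). It shows that $C_\lambda$ can be replaced by $3R_{\max}/(1-\gamma)^3$, which bounds it whenever $|\lambda|\le\Lambda:=2R_{\max}/(1-\gamma)$.

If $\lambda>\Lambda$, pulling an arm yields value at most $R_{\max}/(1-\gamma)-\lambda$. Never pulling yields at least $-R_{\max}/(1-\gamma)$, which is larger. So never pulling is the unique optimal policy in every model. If $\lambda<-\Lambda$, adding $\lambda$ to each penalized reward gives $R-|\lambda|(1-a)$. The same comparison then shows that always pulling is uniquely optimal.

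In Theorem 6.3, the regret is therefore zero when $|\lambda|>\Lambda$.

In Theorem 6.4, the convex function $\lambda\mapsto U^{P^\star,\lambda}_\star$ has slope $K/(1-\gamma)$ above $\Lambda$ and slope $(K-N)/(1-\gamma)$ below $-\Lambda$. Hence $|\lambda^\star|\le\Lambda$ when $0<K<N$. In the degenerate cases $K\in\{0,N\}$, a minimizer can be chosen in that range.
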